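\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,tikz,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE \bf A Short Proof That the Best Response Network Problem Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the best response network problem, a designer pays a fixed cost per edge and earns a distance-dependent benefit for each pair of nodes that are adjacent in a given reference layer. Moradi Shahrivar and Sundaram proved that this problem is NP-hard, using structural properties of optimal networks and the NP-completeness of the tree $4$-spanner problem. We give a short proof of their theorem that needs neither. It is a direct reduction from Dominating Set, its benefit function and edge cost are fixed, and its analysis is one count that applies to every network. The same count gives NP-hardness for every fixed rational benefit function that decreases strictly over distances one, two and three, for rational costs in an explicit interval. It also rules out a polynomial-time approximation scheme for the general problem unless P $=$ NP.
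\end{abstract}

\section{Introduction}
\label{sec:intro}

Many networks are built to serve another network on the same nodes. A pattern of traffic, for instance, determines which cities or routers ought to be close in the physical infrastructure. Moradi Shahrivar and Sundaram \cite{MS15} modeled this situation with a two-layer version of the distance-based utility of Jackson and Wolinsky \cite{JW96}. A reference layer lists the pairs of nodes that matter, and the designer of a second layer weighs the benefit of short paths between those pairs against the cost of the edges. An optimal second layer is called a {\it best response}.

The main complexity result of \cite{MS15} is that finding a best response is NP-hard. Its proof first bounds the number of edges in a best response, establishes its connectivity, and bounds its utility. It then shows, for suitable parameters, that the utility bound is attained exactly by the tree $4$-spanners of the reference layer. Hardness follows from the theorem of Cai and Corneil \cite{CC95} that deciding the existence of such a spanner is NP-complete.

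Here, we prove the same theorem directly from the NP-completeness of Dominating Set. We set the cost of an edge equal to the benefit of a direct connection, so that the utility becomes the number of reference pairs at distance two, less a penalty for each edge outside the reference layer. We then read off a dominating set from an arbitrary network, and so need no properties of optimal networks.

The two components of our construction are borrowed. A hub whose links encode a dominating set was used by Fabrikant et al.\ \cite{FLMPS03}, and by Moradi Shahrivar and Sundaram for a different design problem \cite{MS16}. Protecting an edge by attaching a short parallel path is standard in hardness proofs for spanners \cite{Cai94,CC95,BH98}. Our contribution is a count that makes these devices work, at a constant edge cost, when the designer may add or omit any edge at all.

\section{Definitions}
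\label{sec:defs}

All graphs (or networks) are finite, simple and undirected, and $(x,y)$ denotes an unordered pair. We write $d_G(x,y)$ for the number of edges on a shortest path between $x$ and $y$ in $G$, with the value $\infty$ when no path exists. A {\it dominating set} of a graph $H=(V,L)$ is a set $D\subseteq V$ such that each node of $V\setminus D$ has a neighbor in $D$. A {\it benefit function} $b(\cdot)$ is a nonnegative, nonincreasing function of distance with $b(\infty)=0$.

\section{The Best Response Network Problem}
\label{sec:brn}

Given a reference layer $G_1=(N,E_1)$, a benefit function $b(\cdot)$ and an edge cost $c>0$, a network $G=(N,E)$ has utility
\begin{equation}\label{eq:utility}
u(G|G_1)=\sum_{(x,y)\in E_1} b(d_G(x,y))-c|E|.
\end{equation}
A best response to $G_1$ maximizes \eqref{eq:utility} over all graphs on $N$, including those that are not subgraphs of $G_1$. The following decision problem and theorem are Definition~1 and Theorem~1 of \cite{MS15}.

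\begin{definition}
{\bf Best Response Network (BRN) Problem.}\\
INSTANCE: A graph $G_1=(N,E_1)$, a benefit function $b(\cdot)$, a cost $c>0$ and a threshold $r>0$.\\
QUESTION: Is $u(G|G_1)\ge r$ for some graph $G$ on $N$?
\end{definition}

\begin{theorem}\label{thm:main}
BRN is NP-hard.
\end{theorem}

\subsection{Proof of NP-Hardness}

The only outside fact in the proof is that the following problem is NP-complete \cite[Problem GT2]{GJ79}. (We exclude the trivial case $k\ge|V|$.)

\begin{definition}
{\bf Dominating Set Problem.}\\
INSTANCE: A graph $H=(V,L)$ and a positive integer $k<|V|$.\\
QUESTION: Is there a dominating set of $H$ with at most $k$ nodes?
\end{definition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Given $H=(V,L)$ and $k$, obtain $G_1=(N,E_1)$ from $H$ as follows (see Figure~\ref{fig:reduction}). Add a node $h$ and a {\it spoke} $(h,v)$ for each $v\in V$. For each edge $e=(x,y)\in L$, add a node $z_e$ adjacent to $x$ and $y$. Thus $E_1$ is partitioned into the $|V|$ spokes and the $|L|$ triangles $T_e=\{(x,y),(x,z_e),(y,z_e)\}$. Set
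\begin{equation}\label{eq:param}
c=b(1)=6,\qquad b(2)=1,\qquad b(d)=0 \text{ for } d\ge 3,
\end{equation}
and $r=|V|+|L|-k>0$. This takes polynomial time.

For a network $G$ on $N$, call a pair in $E_1$ {\it relayed} if its distance in $G$ is exactly two, and call an edge of $G$ {\it foreign} if it is not in $E_1$. Let $p$ be the number of relayed pairs and $f$ the number of foreign edges. Each edge common to $G$ and $G_1$ earns exactly what it costs, so
\[
u(G|G_1)=p-6f.
\]

Suppose that $H$ has a dominating set $D$ with $|D|\le k$. Let $G$ consist of the edges of $H$, the spokes to $D$, and one edge from each $z_e$ to an endpoint of $e$. Then $f=0$, and every omitted edge of $G_1$ is relayed. Hence
\begin{equation}\label{eq:lower}
p-6f=|V|+|L|-|D|,
\end{equation}
which is at least $r$.

Conversely, let $G$ be any network on $N$. Let $A$ be the set of nodes in $V$ whose spokes are not relayed, and let $B$ be the set of nodes other than $h$ that lie on a foreign edge. Then $|B|\le 2f$. We make two observations.
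\begin{enumerate}
\item {\it If $z_e\notin B$, then at most one pair in $T_e$ is relayed.} Write $e=(x,y)$. If $(x,z_e)$ is relayed, the middle node must be $y$, so the other two pairs are at distance one. The same applies to $(y,z_e)$, and if neither is relayed, only $(x,y)$ remains.

\item {\it Every $v\in V\setminus(A\cup B)$ is adjacent in $G_1$ to a node of $A\cup B$.} Since $v\notin A$, there is a path $v\,w\,h$ in $G$. Since $v\notin B$, we have $(v,w)\in E_1$. If the edge $(w,h)$ is foreign, then $w\in B$. Otherwise it is a spoke at distance one, and $w\in A$.
\end{enumerate}
At most $|B|$ triangles have $z_e\in B$, and each has only three pairs, so the first observation gives
\[
p\le (|V|-|A|)+|L|+2|B|.
\]
Form $D\subseteq V$ from $A\cup B$ by replacing each $z_e$ with one endpoint of $e$. That endpoint dominates both neighbors of $z_e$ in $G_1$, so $D$ is a dominating set of $H$ by the second observation. Since $6f\ge 3|B|$,
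\begin{equation}\label{eq:upper}
p-6f\le |V|+|L|-|A|-|B|\le |V|+|L|-|D|.
\end{equation}
Therefore $u(G|G_1)\ge r$ implies $|D|\le k$.
\end{IEEEproof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85,
  v/.style={circle,draw,thick,inner sep=1pt,minimum size=17pt,font=\footnotesize}]
\begin{scope}
  \node[v] (a1) at (0,0) {$v_1$};
  \node[v] (a2) at (1.6,0) {$v_2$};
  \node[v] (a3) at (3.2,0) {$v_3$};
  \draw (a1)--node[above]{\footnotesize $e$}(a2);
  \draw (a2)--node[above]{\footnotesize $e'$}(a3);
  \node at (1.6,-2.2) {\small (a) $H$};
\end{scope}
\begin{scope}[xshift=5.5cm]
  \node[v] (b1) at (0,0) {$v_1$};
  \node[v] (b2) at (1.6,0) {$v_2$};
  \node[v] (b3) at (3.2,0) {$v_3$};
  \node[v] (bh) at (1.6,1.4) {$h$};
  \node[v] (by) at (0.8,-1.3) {$z_e$};
  \node[v] (bz) at (2.4,-1.3) {$z_{e'}$};
  \foreach \s/\t in {b1/b2,b2/b3,bh/b1,bh/b2,bh/b3,by/b1,by/b2,bz/b2,bz/b3}
    \draw (\s)--(\t);
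  \node at (1.6,-2.2) {\small (b) $G_1$};
\end{scope}
\begin{scope}[xshift=11cm]
  \node[v] (c1) at (0,0) {$v_1$};
  \node[v,fill=gray!35] (c2) at (1.6,0) {$v_2$};
  \node[v] (c3) at (3.2,0) {$v_3$};
  \node[v] (ch) at (1.6,1.4) {$h$};
  \node[v] (cy) at (0.8,-1.3) {$z_e$};
  \node[v] (cz) at (2.4,-1.3) {$z_{e'}$};
  \foreach \s/\t in {c1/c2,c2/c3,ch/c2,cy/c1,cz/c3}
    \draw[thick] (\s)--(\t);
  \foreach \s/\t in {ch/c1,ch/c3,cy/c2,cz/c2}
    \draw[dashed] (\s)--(\t);
  \node at (1.6,-2.2) {\small (c) $G$};
\end{scope}
\end{tikzpicture}
\caption{The reduction for a path on three nodes. The solid edges in (c) form the network built from $D=\{v_2\}$. The four dashed pairs are relayed, so the utility is $4=|V|+|L|-|D|$.}
\label{fig:reduction}
\end{figure}

\subsection{Comparison to Other Reductions}

The argument above is related to three earlier lines of work.
\begin{itemize}
\item The reduction in \cite{MS15} takes an instance of the tree $4$-spanner problem unchanged as its reference layer, so the gadgets it depends on are those of \cite{CC95}. Like ours, it works with a fixed benefit function and cost.

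\item In \cite{FLMPS03} and \cite[Theorem~1]{MS16}, one node buys links into a graph whose other edges are fixed, and optimal purchases correspond to minimum dominating sets. Those arguments do not apply directly to BRN, where the designer also controls the graph to be dominated. In our proof, the triangles remove the gain from omitting an edge of $H$, and the set $B$ accounts for the added edges.

\item A $2$-spanner of $G_1$ is a subgraph in which every omitted edge is relayed. Finding a sparsest one is NP-hard \cite{PS89,Cai94}, and reductions from covering and domination problems to spanner problems are well known \cite{Kor01,Kob18}. If $G$ were required to be a $2$-spanner, ours would be a reduction of that familiar kind. We use none of these results in the proof.
\end{itemize}

\section{Further Consequences of the Reduction}
\label{sec:further}

Relations \eqref{eq:lower} and \eqref{eq:upper} yield two more results, which are not needed for Theorem~\ref{thm:main}. Their proofs appear in Appendix~\ref{app:proofs}. The first shows that the equality $b(1)=c$ was only a convenience.

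\begin{proposition}\label{prop:range}
Fix a rational-valued benefit function $b(\cdot)$ and a rational cost $c$ such that
\begin{equation}\label{eq:range}
b(1)-b(2)<c\le\min\left\{b(1)-b(3),\ \tfrac{6}{5}\big(b(1)-b(2)\big)\right\}.
\end{equation}
Then BRN with these parameters, and with input $(G_1,r)$, is NP-hard.
\end{proposition}

\begin{example}
The interval \eqref{eq:range} is nonempty exactly when $b(1)>b(2)>b(3)$. For the geometric benefits $b(d)=2^{-d}$, it is $1/4<c\le 3/10$.
\end{example}

\begin{remark}
The reduction in \cite{MS15} applies when $b(1)>b(2)=b(3)=b(4)>b(5)$ and $b(1)-b(2)<c<b(1)$. The two proofs therefore establish Theorem~\ref{thm:main} through disjoint families of parameters, and Proposition~\ref{prop:range} adds strictly decreasing benefit functions to the cases treated there.
\end{remark}

The second result concerns approximation, which \cite{MS15} raised as a direction for research.

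\begin{proposition}\label{prop:apx}
Suppose that P $\ne$ NP, and fix the parameters \eqref{eq:param}. There is an $\epsilon>0$ such that no polynomial-time algorithm finds, for every $G_1$, a network with at least $1-\epsilon$ times the optimal utility.
\end{proposition}

\section{Summary and Future Work}
\label{sec:conc}

We reproved the NP-hardness of BRN by adding one hub and one triangle per edge to an instance of Dominating Set, and counting the pairs at distance two. The same count covers the parameters in \eqref{eq:range} and, unless P $=$ NP, excludes an approximation scheme for the parameters in \eqref{eq:param}.

Our argument leaves two questions unanswered. (1) Exactly which fixed pairs of benefit function and cost make BRN hard? (2) What is the best approximation ratio attainable in polynomial time?

\appendices
\section{Proofs for Section~\ref{sec:further}}
\label{app:proofs}

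Both proofs use the graph $G_1$ constructed from $H=(V,L)$ in the proof of Theorem~\ref{thm:main}. The counts $p$ and $f$, and hence \eqref{eq:lower} and \eqref{eq:upper}, do not depend on $b(\cdot)$ or $c$.

\subsection{Proof of Proposition~\ref{prop:range}}
\begin{IEEEproof}
Put $a=b(1)-c$ and $\delta=b(2)-a$. Condition \eqref{eq:range} gives $\delta>0$, $a\ge b(3)\ge 0$ and $c\ge 6\delta$. Take
\[
r=a|E_1|+\delta(|V|+|L|-k)>0.
\]
In any network $G$, a pair in $E_1$ at distance one contributes $a$ once its edge is paid for. A relayed pair contributes $a+\delta$, and any other pair in $E_1$ contributes at most $b(3)\le a$. Therefore
\[
u(G|G_1)\le a|E_1|+\delta p-cf\le a|E_1|+\delta(p-6f).
\]
If $u(G|G_1)\ge r$, then \eqref{eq:upper} provides a dominating set with at most $k$ nodes. Conversely, the network built from such a set has $f=0$ and keeps every pair in $E_1$ within distance two. Both inequalities above are then equalities, and \eqref{eq:lower} gives $u(G|G_1)\ge r$.
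\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:apx}}
\begin{IEEEproof}
Minimum Dominating Set is APX-complete on graphs of maximum degree three \cite{AK00}. Thus, if P $\ne$ NP, there is an $\eta>0$ such that it has no polynomial-time $(1+\eta)$-approximation on these graphs.

Let $H$ be such a graph, and let $\gamma$ be the size of its smallest dominating set. Then $|L|\le 3|V|/2$ and $|V|\le 4\gamma$. By \eqref{eq:lower} and \eqref{eq:upper}, the optimal utility is
\[
u^*=|V|+|L|-\gamma\le 10\gamma.
\]
Given a network with utility at least $(1-\epsilon)u^*$, we can compute the dominating set $D$ of \eqref{eq:upper} in polynomial time, and
\[
|D|\le |V|+|L|-(1-\epsilon)u^*=\gamma+\epsilon u^*\le(1+10\epsilon)\gamma.
\]
Taking $\epsilon=\eta/10$ proves the claim.
\end{IEEEproof}

\end{document}
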